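\documentclass[reqno,a4paper,11pt]{amsart}

\numberwithin{equation}{section}
\usepackage{amsmath,amsthm,amssymb,mathtools,dsfont,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\newcommand{\Rd}{{\R^d}}
\newcommand{\Cd}{{\C^d}}
\newcommand{\ltd}{{L^2(\R^d)}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand\1{\mathds{1}}

\begin{document}

\title[Phaseless sampling on every lattice]{Phaseless sampling of the short-time Fourier transform on every lattice}
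\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{30D15, 42C30, 94A12, 94A20}
\keywords{phaseless sampling, Hermite windows, lattices, uniqueness problem}

\begin{abstract}
We ask whether there is a window for which every lattice, however coarse, determines all compactly supported functions from phaseless samples of the short-time Fourier transform. We prove that a window of the form polynomial times Gaussian on $\Rd$ has this property if and only if the polynomial is not constant in any real direction. On the real line this includes every Hermite function except the Gaussian. For the $n$-th Hermite function, $n\geq 1$, already $2(n+1)^2$ equidistant frequencies suffice, whatever their spacing and whatever the size of the support. For the remaining polynomial-Gaussian windows we describe all ambiguities.
\end{abstract}

\maketitle

\section{Introduction}

Fix a window $g\in\ltd$. The short-time Fourier transform (STFT) assigns to $f\in\ltd$ the function
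$$
V_gf(x,\xi)=\int_\Rd f(t)\overline{g(t-x)}e^{-2\pi i\xi\cdot t}\,dt,\qquad (x,\xi)\in\R^{2d}.
$$
In \emph{STFT phase retrieval} one observes only the family $|V_gf(U)|=\{|V_gf(u)|\}_{u\in U}$ for some $U\subseteq\R^{2d}$. These data cannot detect a constant unimodular factor, so we write $f\sim h$ if $h=cf$ with $|c|=1$.

\begin{definition}
Let $Y\subseteq\ltd$. We call $U\subseteq\R^{2d}$ a uniqueness set for phase retrieval in $Y$ with window $g$ if, for $f,h\in Y$, the equality $|V_gf(U)|=|V_gh(U)|$ implies $f\sim h$.
\end{definition}

The standard sampling sets are the lattices $M\Z^{2d}$, $M\in\mathrm{GL}(2d,\R)$. For $Y=L^2(\R)$ they always fail. This is due to Alaifari and Wellershoff for the Gaussian \cite{AW}, and to Grohs and Liehr for arbitrary windows \cite{GL2}; see \cite{GL3} for $d>1$. Uniqueness on all of $L^2$ can be restored by using several windows \cite{GLR,SZ}, or by giving up the lattice. Square-root lattices can be used \cite{GL4}, and de Dios Pont, Greilhuber, Liehr and Taylor recently constructed uniformly discrete uniqueness sets for polynomial-Gaussian windows \cite{DGLT}.

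With one window and a lattice, the signals have to be restricted. For the Gaussian, functions supported in an interval of length $c$ are determined on $a\Z\times\frac1{2c}\Z$, that is, at twice the Nyquist rate in frequency \cite{GL1,W1}. Related Gaussian results, again under density conditions, are in \cite{W3,W4}. Grohs, Liehr and Shafkulovska \cite{GLS} treated $L^2(K)$, for compact $K\subseteq\Rd$, and a large class of windows, by combining completeness of translates with completeness of exponentials in $L^2(K-K)$. Their lattices must be refined as $K$ grows. For Hermite windows the required density is of order $\diam(K)^{2d}$. To obtain one sampling set for the whole space
$$
X=\bigcup_{K\subseteq\Rd\ \mathrm{compact}}L^2(K),
$$
they take a Gaussian window and replace the frequency lattice by an irregular sequence of Kahane \cite[Cor.~4.2]{GLS}.

Within their method this replacement is unavoidable, since no lattice of exponentials is complete on all compact sets. It is natural to ask whether the obstruction belongs to the problem or only to the method. We pose the question in its strongest form.

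\begin{problem}\label{problem}
Is there a window $g$ such that every lattice in $\R^{2d}$ is a uniqueness set for phase retrieval in $X$ with window $g$?
\end{problem}

We are not aware of earlier work on this question. In this paper we
\begin{enumerate}
\item[(a)] answer it affirmatively in every dimension, and determine exactly which polynomial-Gaussian windows have this property,
\item[(b)] show that finitely many equidistant frequencies are enough,
\item[(c)] identify all ambiguities for the other polynomial-Gaussian windows.
\end{enumerate}
All results concern uniqueness. No claim about stability is made.

\section{Main results}

\subsection{Windows that work on every lattice}

Throughout, the window is
\begin{equation}\label{eq:window}
g=p\,\varphi_A,\qquad \varphi_A(t)=e^{-\pi t^TAt},
\end{equation}
where $p\neq0$ is a complex polynomial on $\Rd$ of degree $n$, and $A\in\C^{d\times d}$ is symmetric with $\re A$ positive definite. The real directions in which $p$ is constant form the subspace
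$$
N(p)\coloneqq\{v\in\Rd: v\cdot\nabla p\equiv0\}.
$$

\begin{theorem}\label{thm:main}
For $g$ as in \eqref{eq:window}, the following are equivalent.
\begin{enumerate}
\item[(i)] Every lattice in $\R^{2d}$ is a uniqueness set for phase retrieval in $X$ with window $g$.
\item[(ii)] $N(p)=\{0\}$.
\end{enumerate}
\end{theorem}

For $d=1$, condition (ii) says that $p$ is not constant. In any dimension it holds for $(1+\varepsilon|t|^2)e^{-\pi|t|^2}$ with $\varepsilon\neq0$. So the Gaussian needs a Nyquist condition, but an arbitrarily small perturbation of it does not. More generally, adding $\varepsilon|t|^{2m}$ with $2m>n$ to $p$ shows that the windows satisfying (i) are dense in $\ltd$. Condition (ii) also holds for the vortex windows $(t_1+it_2)^me^{-\pi|t|^2}$, $m\geq1$, on $\R^2$.

For the Hermite functions $\mathfrak h_\alpha=\mathfrak h_{\alpha_1}\otimes\dots\otimes\mathfrak h_{\alpha_d}$, where $\mathfrak h_0$ is the Gaussian, we obtain the following.

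\begin{corollary}\label{cor:hermite}
Every lattice in $\R^{2d}$ is a uniqueness set for phase retrieval in $X$ with window $\mathfrak h_\alpha$ if and only if $\alpha_j\geq1$ for all $j$. The same is true with $X$ replaced by the space of all bandlimited functions in $\ltd$.
\end{corollary}

For these windows, both density conditions in \cite[Prop.~2.4]{GLS} can therefore be dropped, and so can the separability of the lattice. The phenomenon is nonlinear: the linear map behind the completeness method has a nontrivial kernel (Remark \ref{rem:linear}).

\subsection{Finitely many frequencies}

Only a thin part of a separable lattice is needed.

\begin{proposition}\label{prop:finite}
Let $g$ be as in \eqref{eq:window}, with $A$ real and $N(p)=\{0\}$. Let $\Lambda\subseteq[1,\infty)$ be a countable set with $\sum_{\lambda\in\Lambda}1/\lambda=\infty$, let $M\in\mathrm{GL}(d,\R)$, and put
$$
\Sigma=\{Mk:k\in\N_0^d,\ k_1+\dots+k_d<r\},\qquad r=2\binom{n+d}{d}^2 .
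$$
Then $\Lambda^d\times\Sigma$ is a uniqueness set for phase retrieval in $X$ with window $g$.
\end{proposition}

For example, let $g(t)=te^{-\pi t^2}$, and let $a,b>0$ be arbitrary. The numbers
$$
|V_gf(aj,bk)|,\qquad j\in\N,\quad k=0,1,\dots,7,
$$
determine $f\in X$ up to a global phase. For the Gaussian, three lines with rationally independent distances give uniqueness \cite[Thm.~1]{W2}, but no family of equidistant frequencies does, even in $X$. The latter fact is contained in the next result.

\subsection{Degenerate windows}

For a lattice $U\subseteq\R^{2d}$, define the discrete group
$$
\Omega(g,U)\coloneqq\{v\in N(p): 2v\cdot(\xi+(\im A)x)\in\Z\ \text{ for all }(x,\xi)\in U\}.
$$
It accounts for every failure of uniqueness. We write $T_vf=f(\cdot-v)$.

\begin{proposition}\label{prop:degenerate}
Let $g$ be as in \eqref{eq:window}, let $U$ be a lattice, and let $\Omega=\Omega(g,U)$.
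\begin{enumerate}
\item[(a)] Two functions $f,h\in X$ satisfy $|V_gf(U)|=|V_gh(U)|$ if and only if
$$
\sum_{v\in\Omega}c_v\,T_v(h\overline{\varphi_A})=\sum_{v\in\Omega}\overline{c_v}\,T_v(f\overline{\varphi_A})
$$
for some nonzero, finitely supported sequence $(c_v)_{v\in\Omega}$.
\item[(b)] Let $K\subseteq\Rd$ be compact. Then $U$ is a uniqueness set for phase retrieval in $L^2(K)$ with window $g$ if and only if $K\cap(K+v)$ is a null set for every $v\in\Omega\setminus\{0\}$.
\end{enumerate}
\end{proposition}

\section{Proof and consequences of Theorem \ref{thm:main}}

The proof turns the equality of samples into a functional equation for two Laplace transforms $F$ and $H$. We then expand this equation at infinity along the sampling group. The leading term shows that $H/F$ is periodic. The next term shows that the polynomial factor of the window is incompatible with a nonconstant periodic quotient.

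\subsection{Laplace transforms}

The dot product on $\Cd$ is bilinear. For a meromorphic function $G$ on $\Cd$, let $G^*(z)=\overline{G(\bar z)}$. Let $\cA$ be the set of all functions
$$
\cL\phi(z)=\int_\Rd\phi(s)e^{s\cdot z}\,ds,\qquad z\in\Cd,
$$
where $\phi\in L^1(\Rd)$ is nonzero and compactly supported. We always choose $\phi$ finite everywhere and zero outside a compact set. The set $\cA$ does not contain $0$, and it is invariant under $*$ and under partial derivatives.

For a polynomial $P$ and a meromorphic $G$, put
$$
P[G](z,x)\coloneqq\sum_{\alpha\in\N_0^d}\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial^\alpha P(x)\,\partial^\alpha G(z).
$$
Taylor's formula and the Leibniz rule give, respectively,
\begin{align}
P[\cL\phi](z,x)&=\int_\Rd P(x-s)\phi(s)e^{s\cdot z}\,ds,\label{eq:taylor}\\
P[\rho G](z,x)&=P_z[G](z,x),\quad\text{where }P_z\coloneqq P[\rho](z,\cdot).\label{eq:leibniz}
\end{align}

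Let $S=(2\pi\re A)^{1/2}$. Define a polynomial $Q$ and a real-linear isomorphism $Z:\R^{2d}\to\Cd$ by
$$
Q(x)=p^*(-S^{-1}x),\qquad Z(x,\xi)=Sx-2\pi iS^{-1}(\xi+(\im A)x).
$$
Then $\deg Q=n$ and $N(Q)=SN(p)$. To $f,h\in X$ we attach $F=\cL\phi$ and $H=\cL\psi$, where
$$
\phi(s)=\frac{(f\overline{\varphi_A})(S^{-1}s)}{\det S},\qquad \psi(s)=\frac{(h\overline{\varphi_A})(S^{-1}s)}{\det S}.
$$
With $Z=Z(x,\xi)$ we have
$$
\overline{g(t-x)}e^{-2\pi i\xi\cdot t}=\overline{\varphi_A(x)}\;\overline{\varphi_A(t)}\,Q(Sx-St)\,e^{St\cdot Z}.
$$
The substitution $s=St$ therefore gives
\begin{equation}\label{eq:stft}
V_gf(x,\xi)=\overline{\varphi_A(x)}\;Q[F](Z,\re Z).
\end{equation}
Define an entire function on $\C^{2d}$ by
\begin{equation}\label{eq:theta}
\Theta(z,w)=Q[F](z,x)\,Q^*[F^*](w,x)-Q[H](z,x)\,Q^*[H^*](w,x),\quad x=\tfrac{z+w}2,
\end{equation}
and let $\Psi(x,y)=\Theta(x+iy,x-iy)$ for $x,y\in\Cd$. By \eqref{eq:stft},
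\begin{equation}\label{eq:equiv}
|V_gf(u)|=|V_gh(u)|\iff\Psi(\re Z(u),\im Z(u))=0 .
\end{equation}
By \eqref{eq:taylor}, $\Psi(x,y)$ equals
$$
\iint Q(x-s)Q^*(x-t)\big(\phi(s)\overline{\phi(t)}-\psi(s)\overline{\psi(t)}\big)e^{(s+t)\cdot x+i(s-t)\cdot y}\,ds\,dt .
$$
Hence there are $C,R>0$ such that
\begin{equation}\label{eq:growth}
|\Psi(x,y)|\leq C(1+|x|)^{2n}e^{R(|\re x|+|\im y|)},\qquad x,y\in\Cd.
\end{equation}

\subsection{From lattices to parallel planes}

Carlson's theorem is also used in \cite{GLS}. We need the version in which only the growth on the imaginary axis is restricted \cite[Thm.~9.2.1]{Boas}.

\begin{theorem}[Carlson]
Let $G$ be an entire function of exponential type on $\C$ with $G(is)=O(e^{c|s|})$, $s\in\R$, for some $c<\pi$. If $G$ vanishes on $\N_0$, then $G=0$.
\end{theorem}

\begin{lemma}\label{lem:planes}
If an entire function $\Psi$ satisfies \eqref{eq:growth} and vanishes on a lattice $L\subseteq\R^{2d}$, then it vanishes on $L+(\Cd\times\{0\})$.
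\end{lemma}

\begin{proof}
Let $L_0=\{(x,y)\in L:|y|<\pi/R\}$, and let $W$ be its real span. For $a\in\R^{2d}$ and $u=(x,y)\in L_0$, the function $\zeta\mapsto\Psi(a+\zeta u)$ is of exponential type. At $\zeta=is$ it is $O((1+|s|)^{2n}e^{R|y||s|})$. By Carlson's theorem, if $\Psi$ vanishes on $a+\Z u$, then it vanishes on $a+\R u$. Applying this successively to the elements of a basis of $W$ taken from $L_0$, we find that $\Psi$ vanishes on $L+W$.

Let $x\in\Rd$ and $0<\varepsilon<\pi/R$. The pigeonhole principle in the torus $\R^{2d}/L$ gives $k\in\N$ and $u\in L$ with $|k(x,0)-u|<\varepsilon$. Then $u\in L_0$, so $(x,0)$ is within $\varepsilon$ of $W$. Thus $\Rd\times\{0\}\subseteq W$, and the identity theorem finishes the proof.
\end{proof}

Suppose that $|V_gf(U)|=|V_gh(U)|$ for a lattice $U$, and put $\Gamma=2\im Z(U)$. This is a subgroup of $\Rd$ which spans $\Rd$, but it need not be discrete. By \eqref{eq:equiv} and Lemma \ref{lem:planes},
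\begin{equation}\label{eq:functional}
\Theta(z,w)=0\qquad\text{whenever } z-w\in i\Gamma .
\end{equation}
Under \eqref{eq:functional}, $f=0$ if and only if $h=0$. Indeed, if $f=0$, then $Q[H](x,x)=0$ for all real $x$. By \eqref{eq:taylor}, the convolution of $Qe^{-|\cdot|^2/2}$ with $\psi e^{|\cdot|^2/2}$ vanishes. The Fourier transform of the first factor is nonzero almost everywhere, so $\psi=0$. We may therefore assume from now on that $F,H\in\cA$.

\subsection{Logarithmic derivatives along imaginary lattices}

The next two lemmas say that $\nabla G/G$ grows sublinearly along suitable sequences in an imaginary lattice, but that none of its components is constant on such a lattice. The first is a variant of the classical lemma on the logarithmic derivative.

\begin{lemma}\label{lem:log}
Let $\mathcal B\subseteq\cA$ be finite, $m\in\N$ and $\theta\in\Rd\setminus\{0\}$. For almost every $z\in\Cd$ there is an infinite set $J\subseteq\N$ such that
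\begin{equation}\label{eq:log}
\frac{\partial^\alpha G}{G}(z+ik\theta)=o(k^{|\alpha|})\qquad(k\to\infty,\ k\in J)
\end{equation}
for all $G\in\mathcal B$ and $1\leq|\alpha|\leq m$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $G\in\cA$, so that $|G(z)|\leq Ce^{R|\re z|}$ for some $C,R$. The function $u=\log|G|$ is subharmonic and locally integrable on $\Cd=\R^{2d}$. Fix a ball $B$. There is $C_B\geq1$ such that, for all $z\in B$, the function $\zeta\mapsto e^{-R|\theta|\zeta}G(z+\zeta\theta)$ is bounded by $C_B$ on $\re\zeta\geq0$. The logarithm of the modulus of a bounded analytic function is dominated by the Poisson integral of its boundary values \cite[Ch.~II]{Garnett}. At $\zeta=1$ this gives
$$
u(z+\theta)-R|\theta|\leq\frac1\pi\int_\R\frac{u(z+is\theta)}{1+s^2}\,ds .
$$
Since $|u|\leq2\log C_B-u$ at the points $z+is\theta$, integration over $z\in B$ yields
\begin{equation}\label{eq:logint}
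\int_\R\|u\|_{L^1(B+is\theta)}\frac{ds}{1+s^2}<\infty\qquad\text{for every ball }B.
\end{equation}

\textbf{Step 2.} Subharmonic functions satisfy
\begin{equation}\label{eq:gradient}
\|\nabla u\|_{L^1(B_r(a))}\leq C_r\|u\|_{L^1(B_{3r}(a))}.
\end{equation}
To see this, take $0\leq\chi\in C_c^\infty(B_{3r}(a))$ equal to $1$ on $B_{2r}(a)$. Then $\chi u$ is the convolution of the fundamental solution of the Laplacian with
$$
\chi\Delta u+2\operatorname{div}(u\nabla\chi)-u\Delta\chi.
$$
The first term is a positive measure of mass $\int u\Delta\chi$, and the other two are supported at distance at least $r$ from $B_r(a)$. The gradient of the fundamental solution is locally integrable and is smooth away from $0$, so \eqref{eq:gradient} follows.

Off the zero set of $G$, the real gradient of $u$ has length $|\nabla G/G|$. Moreover, $B_{3r}(ik\theta)\subseteq B_{3r+|\theta|}(is\theta)$ for $k\leq s\leq k+1$. So \eqref{eq:logint} and \eqref{eq:gradient} show that
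$$
z\mapsto\sum_{k\geq1}\frac1{k^2}\Big|\frac{\nabla G}G(z+ik\theta)\Big|
$$
is locally integrable, and hence finite almost everywhere.

\textbf{Step 3.} Let $\beta_k(z)$ be the sum of $|\nabla G_1/G_1|(z+ik\theta)$ over the finitely many functions $G_1=\partial^\alpha G\in\cA$ with $G\in\mathcal B$ and $|\alpha|<m$. For almost every $z$, none of these functions vanishes at a point $z+ik\theta$, and $\sum_k\beta_k(z)/k^2<\infty$. Hence $\beta_k(z)=o(k)$ along an infinite set $J$. Writing $\partial^\alpha G/G$ as a telescoping product, we get $|\partial^\alpha G/G|(z+ik\theta)\leq\beta_k(z)^{|\alpha|}$ for $|\alpha|\leq m$.
\end{proof}

For a subgroup $\Gamma\subseteq\Rd$, let $\Gamma^\perp=\{v\in\Rd:v\cdot\gamma\in2\pi\Z\text{ for all }\gamma\in\Gamma\}$. Suppose that $\Gamma$ is a lattice and that $\phi\in L^1(\Rd)$ has compact support. Up to a constant factor, the numbers $\cL\phi(z+i\gamma)$ are the Fourier coefficients of the $\Gamma^\perp$-periodization of $\phi(t)e^{t\cdot z}$. Therefore
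\begin{equation}\label{eq:periodization}
\cL\phi=0\text{ on }z+i\Gamma\quad\Longrightarrow\quad\sum_{v\in\Gamma^\perp}\phi(t+v)e^{v\cdot z}=0\ \text{ for a.e. }t.
\end{equation}

\begin{lemma}\label{lem:span}
Let $G\in\cA$ and let $\Gamma\subseteq\Rd$ be a lattice. For almost every $z\in\Cd$, there is no nonzero $(c_0,c)\in\C\times\Cd$ such that $c_0G+c\cdot\nabla G$ vanishes on $z+i\Gamma$.
\end{lemma}

\begin{proof}
The assertion holds at $z$ if and only if some $d+1$ of the vectors $(G,\nabla G)(z+i\gamma)$, $\gamma\in\Gamma$, have nonzero determinant. These determinants are entire in $z$, so it suffices to find one such $z$.

Write $G=\cL\phi$. Choose $\sigma\in\Rd$ with $\sigma\cdot v\neq0$ for all $v\in\Gamma^\perp\setminus\{0\}$, and let
$$
Y=\{t:\phi(t)\neq0,\ \ \phi(t+v)=0\text{ for all }v\in\Gamma^\perp\text{ with }\sigma\cdot v>0\}.
$$
As $\phi$ has compact support, the $\Gamma^\perp$-translates of $Y$ cover $\{\phi\neq0\}$. So $Y$ has positive measure.

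Suppose that the assertion fails at every point $z=j\sigma$, $j\in\N$, with a unit vector $(c_0^{(j)},c^{(j)})$. By \eqref{eq:periodization}, for almost every $t$ and all $j$,
$$
\sum_{v\in\Gamma^\perp}\big(c_0^{(j)}+c^{(j)}\cdot(t+v)\big)\phi(t+v)e^{j\sigma\cdot v}=0 .
$$
The sum is finite, and for $t\in Y$ its terms with $v\neq0$ tend to $0$ as $j\to\infty$. Thus a limit point $(c_0,c)$ of the unit vectors satisfies $c_0+c\cdot t=0$ for almost every $t\in Y$. This is impossible on a set of positive measure.
\end{proof}

We also need two expansions. Let $P^\circ$ denote the homogeneous part of highest degree of a polynomial $P\neq0$.

\begin{lemma}\label{lem:expansion}
Let $P\neq0$ have degree $m$, let $\theta\in\Rd$ satisfy $P^\circ(\theta)\neq0$, let $z_0\in\Cd$, and let $G$ be entire. Put
$$
\eta=\frac{i\theta}2,\qquad \ell_P=\frac{\nabla P^\circ(\eta)}{P^\circ(\eta)},\qquad w_k=z_0+ik\theta .
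$$
\begin{enumerate}
\item[(a)] There are numbers $a_k\to1$ such that, for each fixed $z$ with $G(z)\neq0$,
$$
\frac{P[G](z,\frac{z+w_k}2)}{k^mP^\circ(\eta)\,G(z)}=a_k\Big(1+\frac1k\,\ell_P\cdot\Big(\frac z2-\frac{\nabla G}G(z)\Big)+o\Big(\frac1k\Big)\Big).
$$
\item[(b)] Suppose that $G(w_k)\neq0$ and $(\partial^\alpha G/G)(w_k)=o(k^{|\alpha|})$ for $1\leq|\alpha|\leq m$ along an infinite set $J$. Then there are numbers $b_k\to1$ such that, for each fixed $z$ and along $J$,
$$
\frac{P[G](w_k,\frac{z+w_k}2)}{k^mP^\circ(\eta)\,G(w_k)}=b_k\Big(1+\frac1k\,\ell_P\cdot\frac z2+o\Big(\frac1k\Big)\Big).
$$
\end{enumerate}
The numbers $a_k$ and $b_k$ do not depend on $z$.
\end{lemma}

\begin{proof}
Let $\eta_k=w_k/(2k)$, so that $\eta_k\to\eta$. The numerator in (a) is
$$
P(k\eta_k)G(z)+\nabla P(k\eta_k)\cdot\big(\tfrac z2G(z)-\nabla G(z)\big)+O(k^{m-2}).
$$
Since $k\nabla P(k\eta_k)/P(k\eta_k)\to\ell_P$, we may take $a_k=P(k\eta_k)/(k^mP^\circ(\eta))$.

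For (b), consider the polynomials
$$
\Pi_k(y)=\frac{P[G](w_k,ky)}{k^mG(w_k)}=\sum_{|\alpha|\leq m}\frac{(-1)^{|\alpha|}}{\alpha!}\,\frac{(\partial^\alpha P)(ky)}{k^{m-|\alpha|}}\,\frac{\partial^\alpha G(w_k)}{k^{|\alpha|}G(w_k)} .
$$
They have degree at most $m$, and along $J$ they converge coefficientwise to $P^\circ$. Hence
$$
\Pi_k\big(\eta_k+\tfrac z{2k}\big)=\Pi_k(\eta_k)+\tfrac1k\nabla P^\circ(\eta)\cdot\tfrac z2+o\big(\tfrac1k\big),
$$
and we take $b_k=\Pi_k(\eta_k)/P^\circ(\eta)$.
\end{proof}

\subsection{Solution of the functional equation}

An \emph{exponential sum} is a finite sum $\sum_vc_ve^{v\cdot z}$ with $v\in\Rd$. Its \emph{exponents} are the vectors $v$ with $c_v\neq0$. The following theorem is the core of the paper.

\begin{theorem}\label{thm:rigidity}
Let $F,H\in\cA$, let $Q\neq0$ be a polynomial of degree $n$, and let $\Gamma$ be a subgroup of $\Rd$ that spans $\Rd$. Suppose that the function $\Theta$ in \eqref{eq:theta} satisfies \eqref{eq:functional}. Then $\rho=H/F$ satisfies $\rho\rho^*=1$. Moreover, $\rho=a/b$, where $a$ and $b$ are exponential sums with exponents in $N(Q)\cap\Gamma^\perp$ and $b$ has constant term $1$.
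\end{theorem}

\begin{proof}
Let $\Gamma_0\subseteq\Gamma$ be any lattice of $\Rd$. Call $z_0\in\Cd$ \emph{generic} if, with $\mathcal C=z_0+i\Gamma_0$, the following hold.
\begin{enumerate}
\item[(G1)] None of $F,H,F^*,H^*$ has a zero in $\mathcal C$.
\item[(G2)] For every $\theta\in\Gamma_0\setminus\{0\}$ there is an infinite set $J_\theta$ along which \eqref{eq:log} holds at $z_0$, for $G\in\{F,F^*,H^*\}$ and $1\leq|\alpha|\leq n+1$.
\item[(G3)] No function $c_0F+c\cdot\nabla F$ with $(c_0,c)\neq0$ vanishes on $\mathcal C$.
\end{enumerate}
Since $\Gamma_0$ is countable, Lemmas \ref{lem:log} and \ref{lem:span} show that almost every $z_0$ is generic. We will use repeatedly that a nonzero polynomial cannot vanish on all of $\Gamma_0\setminus\{0\}$.

\smallskip
\textbf{Step 1: $\rho$ is periodic.}
Let $z_0$ be generic. Choose $\theta\in\Gamma_0\setminus\{0\}$ with $Q^\circ(\theta)\neq0$. As $\theta$ is real, also $(Q^*)^\circ(\theta)\neq0$. For $z\in\mathcal C$ and $w_k=z_0+ik\theta$ we have $\Theta(z,w_k)=0$. The leading terms in Lemma \ref{lem:expansion} give
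$$
F(z)F^*(w_k)=H(z)H^*(w_k)(1+o(1))
$$
along $J_\theta$, that is,
\begin{equation}\label{eq:limit}
\rho(z)=\lim_{k\in J_\theta}\frac1{\rho^*(w_k)},\qquad z\in\mathcal C .
\end{equation}
The right-hand side does not depend on $z$, so $\rho$ is constant on $\mathcal C$. This holds for almost every $z_0$, and hence $\rho$ is $i\Gamma_0$-periodic. Then so is $\rho^*$, and \eqref{eq:limit} gives $\rho\rho^*=1$. Every element of $\Gamma$ lies in some lattice $\Gamma_0\subseteq\Gamma$, so $\rho$ is in fact $i\Gamma$-periodic.

\smallskip
\textbf{Step 2: $Q[\rho](z,x)=\rho(z)Q(x)$.}
Let $z_0$ be generic, put $\rho_0=\rho(z_0)$, and define
$$
E=Q[\rho](z_0,\cdot)-\rho_0Q,\qquad \widetilde E=Q^*[\rho](z_0,\cdot)-\rho_0Q^* .
$$
Each of these polynomials is zero or has degree less than $n$. By Step 1, we have $H=\rho F$ and $F^*=\rho H^*$, and all derivatives of $\rho$ are constant on $\mathcal C$. So \eqref{eq:leibniz} gives, for $z,w\in\mathcal C$,
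\begin{align*}
Q[H](z,x)&=\rho_0\,Q[F](z,x)+E[F](z,x),\\
Q^*[F^*](w,x)&=\rho_0\,Q^*[H^*](w,x)+\widetilde E[H^*](w,x).
\end{align*}
When this is inserted into $\Theta(z,w)=0$, the terms containing $\rho_0$ cancel. What remains is
\begin{equation}\label{eq:reduced}
Q[F](z,x)\,\widetilde E[H^*](w,x)=E[F](z,x)\,Q^*[H^*](w,x)
\end{equation}
for all $z,w\in\mathcal C$, with $x=\frac{z+w}2$.

Assume that $E\neq0$. Take $\theta\in\Gamma_0\setminus\{0\}$ with $Q^\circ(\theta)E^\circ(\theta)\neq0$. By Lemma \ref{lem:expansion}, the right-hand side of \eqref{eq:reduced} is nonzero at $(z_0,w_k)$ for large $k\in J_\theta$. Hence $\widetilde E\neq0$. Now choose $\theta$ anew, so that also $\widetilde E^\circ(\theta)\neq0$.

Put $w=w_k$ in \eqref{eq:reduced}, apply Lemma \ref{lem:expansion} to all four factors, and divide the left-hand side by the right-hand side. The values $F(z)$ and $H^*(w_k)$ cancel. For each $z\in\mathcal C$ we obtain, along $J_\theta$,
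\begin{equation}\label{eq:second}
\lambda_k\Big(1+\frac1k\Big(c'\cdot z-c\cdot\frac{\nabla F}F(z)\Big)+o\Big(\frac1k\Big)\Big)=1 .
\end{equation}
Here the numbers $\lambda_k$ do not depend on $z$, and
$$
c=\ell_Q-\ell_E,\qquad c'=\tfrac12\big(\ell_Q-\ell_E+\ell_{\widetilde E}-\ell_{Q^*}\big).
$$
Euler's identity says that $\ell_P\cdot\eta=\deg P$. Thus $c\cdot\eta=n-\deg E>0$, and in particular $c\neq0$.

Comparing \eqref{eq:second} at two points of $\mathcal C$ shows that the coefficient of $1/k$ does not depend on $z$. So there is $c_0\in\C$ with
$$
c_0+c\cdot\frac{\nabla F}F(z)=c'\cdot z,\qquad z\in\mathcal C .
$$
Let $\theta'\in\Gamma_0\setminus\{0\}$ be arbitrary, and take $z=z_0+ik\theta'$ with $k\in J_{\theta'}$. The left-hand side is $o(k)$ by (G2), so $c'\cdot\theta'=0$. Therefore $c'=0$, and $c_0F+c\cdot\nabla F$ vanishes on $\mathcal C$. This contradicts (G3).

Thus $E=0$ for almost every $z_0$, which proves the claim.

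\smallskip
\textbf{Step 3: $\nabla\rho(z)\cdot\nabla Q(x)=0$.}
Let $D=\sum_j\partial_{z_j}\partial_{x_j}$, and put
$$
\Phi=D\big(\rho(z)Q(x)\big)=\nabla\rho(z)\cdot\nabla Q(x).
$$
We have $Q[\rho]=e^{-D}\big(\rho(z)Q(x)\big)$, where the exponential series terminates. So Step 2 says that
$$
\Phi=\tfrac1{2!}D\Phi-\tfrac1{3!}D^2\Phi+\cdots .
$$
Since $D$ lowers the degree in $x$, it follows that $\Phi=0$.

\smallskip
\textbf{Step 4: exponential sums.}
Write $F=\cL\phi$ and $H=\cL\psi$. For fixed $z$, the function $F(z)H-H(z)F$ vanishes on $z+i\Gamma_0$ by Step 1. By \eqref{eq:periodization},
$$
F(z)\sum_{v\in\Gamma_0^\perp}\psi(t+v)e^{v\cdot z}=H(z)\sum_{v\in\Gamma_0^\perp}\phi(t+v)e^{v\cdot z}
$$
for almost every $t$. Choose one $t$ with $\phi(t)\neq0$ for which this holds for a countable dense set of $z$, and hence for all $z$. We have found an exponential sum $b\neq0$ such that $a=b\rho$ is also an exponential sum.

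Among all such $b$, take one with the fewest terms. After dividing it by one of its terms, we may assume that its constant term is $1$. Let $\mathcal T$ be one of the operators
$$
G\mapsto G(\cdot+i\gamma)-G\quad(\gamma\in\Gamma),\qquad G\mapsto\nabla Q(x)\cdot\nabla G\quad(x\in\Rd).
$$
By Steps 1 and 3, $(\mathcal Tb)\rho=\mathcal Ta$. The operator $\mathcal T$ multiplies $e^{v\cdot z}$ by $e^{iv\cdot\gamma}-1$ or by $v\cdot\nabla Q(x)$, respectively. In particular it annihilates the constant term, so $\mathcal Tb$ has fewer terms than $b$. Hence $\mathcal Tb=0$, and then $\mathcal Ta=0$. As $\gamma$ and $x$ are arbitrary, all exponents of $a$ and $b$ lie in $\Gamma^\perp\cap N(Q)$.
\end{proof}

For a lattice $U$ and $\Gamma=2\im Z(U)$, the identity
$$
Sv\cdot2\im Z(x,\xi)=-4\pi v\cdot(\xi+(\im A)x)
$$
shows that
\begin{equation}\label{eq:omega}
N(Q)\cap\Gamma^\perp=S\,\Omega(g,U).
\end{equation}

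The converse direction rests on periodic multipliers. For the Gaussian window this construction is due to \cite{AW,ABSW}.

\begin{lemma}\label{lem:multiplier}
Let $U$ be a lattice and $\Omega=\Omega(g,U)$.
\begin{enumerate}
\item[(a)] Let $f,h\in X$. If $qH=q^*F$ for an exponential sum $q\neq0$ with exponents in $S\Omega$, then $|V_gf(U)|=|V_gh(U)|$.
\item[(b)] If $K$ is compact and $K\cap(K+v)$ has positive measure for some $v\in\Omega\setminus\{0\}$, then $U$ is not a uniqueness set for phase retrieval in $L^2(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $v\in N(Q)$ we have $Q[e^{v\cdot z}](z,x)=e^{v\cdot z}Q(x-v)=e^{v\cdot z}Q(x)$. By \eqref{eq:leibniz}, it follows that $q\,Q[H]=q^*Q[F]$. Let $y\in\im Z(U)$. On the plane $\Rd+iy$, all exponentials $e^{v\cdot z}$ with $v\in\Gamma^\perp$ are real, so $|q^*|=|q|$ there. Since $q$ is nonzero on a dense subset of this plane, $|Q[H](z,\re z)|=|Q[F](z,\re z)|$ on the whole plane. Now use \eqref{eq:stft}.

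(b) Choose a set $Y\subseteq K\cap(K-v)$ of positive measure and of diameter less than $|v|$. Define $f,h\in L^2(K)$ by
$$
f\overline{\varphi_A}=\1_Y+i\1_{Y+v},\qquad h\overline{\varphi_A}=\1_Y-i\1_{Y+v}.
$$
Then $f\not\sim h$, and (a) applies with $q(z)=1+ie^{Sv\cdot z}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N(p)=\{0\}$, and suppose that $|V_gf(U)|=|V_gh(U)|$ for a lattice $U$ and $f,h\in X$. Then \eqref{eq:functional} holds, so either $f=h=0$ or $F,H\in\cA$. In the second case, Theorem \ref{thm:rigidity} shows that $\rho=H/F$ is a constant with $\rho\rho^*=1$. Thus $f\sim h$.

Conversely, let $0\neq v\in N(p)$. Choose a lattice $L\subseteq\Rd$ with $2v\cdot L\subseteq\Z$, and let
$$
U=\{(x,\xi-(\im A)x):x\in\Z^d,\ \xi\in L\}.
$$
Then $v\in\Omega(g,U)$, and Lemma \ref{lem:multiplier}(b) applies to any sufficiently large ball $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hermite}]
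We have $\mathfrak h_\alpha=p\,e^{-\pi|t|^2}$, where $p^\circ$ is a multiple of $t^\alpha$. If $v\cdot\nabla p=0$, then $v\cdot\nabla t^\alpha=0$, so $\alpha_jv_j=0$ for all $j$. On the other hand, $p$ does not depend on $t_j$ if $\alpha_j=0$. Hence $N(p)=\{0\}$ exactly when all $\alpha_j\geq1$.

The bandlimited case follows from $|V_gf(x,\xi)|=|V_{\hat g}\hat f(\xi,-x)|$, because $\mathfrak h_\alpha$ is an eigenfunction of the Fourier transform.
\end{proof}

\section{Proof and discussion of Propositions \ref{prop:finite} and \ref{prop:degenerate}}

\subsection{Finitely many frequencies}

The time variable is handled by a M\"untz-type argument, in the spirit of \cite{Zalik,GL1,GLS}. For the frequency variable we use that $\Theta$ has finite rank, together with the dimension count familiar from Casoratians of linear difference equations.

\begin{proof}[Proof of Proposition \ref{prop:finite}]
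Let $f,h\in X$ have the same phaseless samples on $\Lambda^d\times\Sigma$.

\textbf{Step 1.} Fix $\xi\in\Sigma$ and put $y=-2\pi S^{-1}\xi$. By \eqref{eq:equiv}, the function $x\mapsto\Psi(Sx,y)$ vanishes on $\Lambda^d$. Regard it as a function of one variable $x_j$, with the others fixed. By \eqref{eq:growth}, its product with $(1+x_j)^{-2n}e^{-R\|S\|x_j}$ is bounded on $\re x_j>0$. The zeros $\lambda\geq1$ of a nonzero bounded analytic function on this half-plane satisfy the Blaschke condition $\sum1/\lambda<\infty$ \cite[Ch.~II]{Garnett}. Treating the variables one at a time, we conclude that $\Psi(\cdot,y)=0$. With $M'=4\pi S^{-1}M$, this means
\begin{equation}\label{eq:finite}
\Theta(z,z+iM'k)=0\qquad(z\in\Cd,\ k\in\N_0^d,\ |k|\leq r-1),
\end{equation}
where $|k|=k_1+\dots+k_d$.

\textbf{Step 2.} There are entire functions $F_\alpha$ such that
$$
Q[F]\big(z,\tfrac{z+w}2\big)=\sum_{|\alpha|\leq n}F_\alpha(z)w^\alpha,\qquad Q^*[F^*]\big(w,\tfrac{z+w}2\big)=\sum_{|\beta|\leq n}F^*_\beta(w)z^\beta .
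$$
The product of these two expressions is the sum of the $\binom{n+d}d^2$ terms $(z^\beta F_\alpha(z))(w^\alpha F_\beta^*(w))$. The same holds for $H$. Hence
$$
\Theta(z,w)=\mathbf a(z)\cdot\mathbf b(w)
$$
with entire maps $\mathbf a,\mathbf b:\Cd\to\C^r$.

We claim that \eqref{eq:finite} holds for all $k\in\Z^d$. This is clear if $\mathbf a=0$ or $\mathbf b=0$, so assume otherwise. Let $\mathcal M$ be the field of meromorphic functions on $\Cd$. Let $W_m\subseteq\mathcal M^r$ be the $\mathcal M$-span of the vectors $\mathbf b(\cdot+iM'k)$ with $k\in\N_0^d$ and $|k|\leq m$. By \eqref{eq:finite}, the space $W_{r-1}$ is annihilated by $\mathbf a$, so
$$
1=\dim W_0\leq\dim W_1\leq\dots\leq\dim W_{r-1}\leq r-1 .
$$
Thus $W_m=W_{m+1}$ for some $m\leq r-2$.

Translation by $iM'e_j$ is an automorphism of $\mathcal M$. It therefore maps $W_m$ onto a subspace of the same dimension, which lies in $W_{m+1}=W_m$. So $W_m$ is invariant under these translations and their inverses. It follows that $W_m$ contains $\mathbf b(\cdot+iM'k)$ for every $k\in\Z^d$, which proves the claim.

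We have obtained \eqref{eq:functional} with $\Gamma=M'\Z^d$. As in the proof of Theorem \ref{thm:main}, this gives $f\sim h$.
\end{proof}

We do not claim that the value of $r$ is optimal.

\subsection{Degenerate windows}

\begin{proof}[Proof of Proposition \ref{prop:degenerate}]
Applying $T_v$ to $f\overline{\varphi_A}$ multiplies $F$ by $e^{Sv\cdot z}$. So the identity in (a) reads $qH=q^*F$ with $q(z)=\sum_vc_ve^{Sv\cdot z}$. Lemma \ref{lem:multiplier} gives the ``if'' part of (a) and the ``only if'' part of (b).

For the other directions, let $|V_gf(U)|=|V_gh(U)|$, where we may assume $f,h\neq0$. Take $\rho=a/b$ from Theorem \ref{thm:rigidity}. By \eqref{eq:omega}, the exponents of $a$ and $b$ lie in $S\Omega$.

(a) Choose $\lambda\in\{1,i\}$ such that $q=\lambda b+\bar\lambda a^*$ is not zero. Since $a^*\rho=b^*\rho^*\rho=b^*$, we get $q\rho=\lambda a+\bar\lambda b^*=q^*$. Hence $qH=q^*F$.

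(b) Let $f,h\in L^2(K)$. The equation $bH=aF$ has the form
$$
\sum_{v\in\Omega}b_vT_v(h\overline{\varphi_A})=\sum_{v\in\Omega}a_vT_v(f\overline{\varphi_A}),\qquad b_0=1 .
$$
By assumption, the terms with $v\neq0$ vanish almost everywhere on $K$. So $h=a_0f$, and $|a_0|=1$ because $\rho\rho^*=1$.
\end{proof}

\begin{remark}[Gaussian windows]
If $p$ is constant, Steps 2 and 3 in the proof of Theorem \ref{thm:rigidity} are empty, and Step 1 reduces to the known reflection argument for holomorphic functions with equal moduli on two lines \cite{Jaming,MW,W2}. For nonconstant $p$ the STFT is only polyanalytic, up to a weight, and that argument does not apply.

For $g(t)=e^{-\pi t^2}$, Proposition \ref{prop:degenerate}(b) says that $a\Z\times b\Z$ is a uniqueness set in $L^2[0,c]$ exactly when $b\leq\frac1{2c}$. This is the rate in \cite{GL1,W1}. It also shows that the frequency step $1/\diam(K)$ in \cite[Prop.~2.2 and Lem.~3.2]{GLS} should read $1/(2\diam(K))$.
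\end{remark}

\subsection{The role of the hypotheses}

In the two remarks below, $L\subseteq\Rd$ is a lattice and $v\neq0$ satisfies $v\cdot L\subseteq\Z$.

\begin{remark}[The linear problem is not injective]\label{rem:linear}
With the notation $f_\omega=(T_\omega f)\overline f$ of \cite{GLS}, the function $|V_gf|^2$ is the image of the kernel $\kappa_\omega=f_\omega$ under the linear map
$$
\kappa\mapsto\iint\kappa_\omega(t)\overline{g_\omega(t-x)}e^{2\pi i\xi\cdot\omega}\,dt\,d\omega .
$$
The completeness method proves that this map is still injective after sampling. For compactly supported kernels of unrestricted size and samples in $\Rd\times L$, this is false.

Indeed, let $A$ be real. Then $\overline{g_\omega(-\cdot)}=\nu_\omega*\varphi_{2A}$, where $\nu_\omega$ is a nonzero distribution supported at $-\omega/2$ that depends smoothly on $\omega$. Take a nonzero $\chi\in C_c^\infty(\Rd)$ whose support has diameter less than $|v|$, and put
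$$
\kappa_\omega=\chi(\omega)\,(\nu_{\omega+v}*\chi)-\chi(\omega-v)\,(\nu_{\omega-v}*\chi) .
$$
This kernel is nonzero, smooth and compactly supported. Its image is
$$
(1-e^{2\pi i\xi\cdot v})\int\chi(\omega)\,(\nu_{\omega+v}*\nu_\omega*\chi*\varphi_{2A})(x)\,e^{2\pi i\xi\cdot\omega}\,d\omega,
$$
which vanishes for $\xi\in L$. So Theorem \ref{thm:main} depends on the special form $f_\omega-h_\omega$ of the kernels that occur.
\end{remark}

\begin{remark}[The signal class]
The proofs apply without change to compactly supported functions in $L^1(\Rd)$. The result does not extend to measures: if $g$ is real-valued, then $\delta_0+i\delta_v$ and $\delta_0-i\delta_v$ have the same phaseless samples on $\Rd\times L$. In the proof, such signals are excluded by Lemma \ref{lem:span}.

Nor can compact support be weakened to the Gaussian decay of the window. The two functions $g(-\cdot)\pm iT_v(g(-\cdot))$, which are instances of the counterexamples in \cite{GL2,GL3}, have the same phaseless samples on $\Rd\times L$.
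\end{remark}

\end{document}
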